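# Dominating the Direct Estimator on the Original Scale in Small Area Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors in transformed Fay–Herriot models are assessed by averaging over the random effects, which gives no protection when the model for those effects is wrong. A modification of the empirical best predictor under the dual power transformation is constructed, with the transformation parameter estimated over a bounded interval. When there are sufficiently many areas, its total mean squared error on the original scale is below that of the direct estimator for every fixed vector of area means and every transformation in the interval. When the model is correct, the modification changes the mean squared error by less than any power of the inverse number of areas. For any known regular transformation, it is also shown that five areas suffice to improve on the direct estimator. Four do not suffice for the logit transformation.

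## 1. Introduction

Direct survey estimates for small areas are often too variable to publish, and they are replaced by predictors that combine information across areas. Fay and Herriot (1979) introduced their model as an application of James–Stein estimation, which has two justifications. If the area means are drawn from a normal distribution, the James–Stein estimator is nearly the best predictor (Efron and Morris, 1973). If they are arbitrary constants, it still has a smaller total mean squared error (MSE) than the direct estimator (James and Stein, 1961).

For positive or bounded data, the direct estimator $y_i$ of the area mean $\mu_i$ is usually transformed. The *sampling model* is then
$$
h(y_i)=\theta_i+\varepsilon_i,\qquad \theta_i=h(\mu_i),\qquad i=1,\dots,m, \tag{1.1}
$$
with independent $\varepsilon_i\sim N(0,D_i)$ and known $D_i$. The *linking model* is
$$
\theta_i=x_i^t\beta+v_i,\qquad v_i\sim N(0,A), \tag{1.2}
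$$
with the $v_i$ independent of each other and of the errors. Slud and Maiti (2006) studied $h=\log$. Sugasawa and Kubokawa (2015, 2017) used the dual power transformation of Yang (2006),
$$
h_\lambda(y)=\frac{y^\lambda-y^{-\lambda}}{2\lambda}\quad(\lambda>0),\qquad h_0(y)=\log y,
$$
and estimated $\lambda$ from the data. Their second paper gives the empirical best predictor (EBP) of $\mu_i$ and an estimator of its MSE. Molina and Martín (2018) and Rojas-Perilla et al. (2020) treated unit-level models, and Mosaferi et al. (2023) treated covariates measured with error. The theory in these papers averages over a linking model, so it carries over only the first justification.

We ask whether the second one survives the back-transformation. Domination for $\theta_i$ does not imply domination for $\mu_i$, because the error in area $i$ is weighted roughly by $\{(h^{-1})'(\theta_i)\}^2$. Berger (1980) and Brown (1980) showed that weights depending on the parameter can change the dimension at which improvement begins. In Brown's examples this dimension can be two, arbitrarily large, or infinite. Their explanation rests on the link between admissibility and recurrence (Brown, 1971), which is developed for product problems by Johnstone and Lalley (1984) and, recently, Roshka (2026). When $\lambda$ is unknown there is a further difficulty. For large $\mu_i$ the variance of $y_i$ is of order $\mu_i^{2-2\lambda}$, so we do not even know whether the areas with large means are the most accurate or the least.

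We prove two results. First, the EBP with estimated $\lambda$ can be modified to have both justifications: it dominates the direct estimator simultaneously over $\lambda$, and under (1.2) it keeps the MSE of the EBP to every polynomial order. Second, for a known transformation the number of areas needed for improvement has a universal bound, in contrast with Brown's examples. Under a Lipschitz condition on $\log(h^{-1})'$, the sharp bound is five. We know of no earlier domination result with an estimated transformation, nor of an earlier bound of this kind.

Section 2 constructs the modified predictor, and Section 3 treats the number of areas. Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Domination in the Transformed Fay–Herriot Model

### 2.1. Model setup and empirical best predictor

For fixed $\mu=(\mu_1,\dots,\mu_m)$, the risk of an estimator $\delta$ is
$$
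R(\mu,\delta)=\sum_{i=1}^m \mathrm E[(\delta_i-\mu_i)^2],
$$
with the expectation taken under (1.1) alone. We write $R_\lambda$ when $h=h_\lambda$. Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$.

The inverse of $h_\lambda$ is $F_\lambda=\exp(\ell_\lambda)$, where $\ell_\lambda(t)=\lambda^{-1}\operatorname{arsinh}(\lambda t)$ and $\ell_0(t)=t$. Since $\ell_\lambda'=\operatorname{sech}(\lambda\ell_\lambda)\le1$,
$$
|\log y_i-\log\mu_i|\le|\varepsilon_i|. \tag{2.1}
$$

Let $\phi=(\beta,A,\lambda)$, $z_i=(x_i,D_i)$ and $\gamma_i=A/(A+D_i)$. Under (1.1) and (1.2), the best predictor $\mathrm E[\mu_i\mid y_i]$ is
$$
\tilde\mu(y_i;z_i,\phi)=\mathrm E_Z\Big[F_\lambda\big(\gamma_ih_\lambda(y_i)+(1-\gamma_i)x_i^t\beta+\sqrt{\gamma_iD_i}\,Z\big)\Big]. \tag{2.2}
$$
The EBP is $\hat\mu_i=\tilde\mu(y_i;z_i,\hat\phi)$.

**Assumption 2.1.**

1. $0<\underline D\le D_i\le\overline D$ and $\|x_i\|\le\bar x$, and the smallest eigenvalue of $m^{-1}\sum_ix_ix_i^t$ is bounded away from zero. These bounds do not depend on $m$.
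2. $\hat\phi$ is the maximum likelihood estimator over $\Omega=\{\|\beta\|\le\bar\beta\}\times[0,\bar A]\times[0,\bar\lambda]$, where $\bar\lambda\ge1$.

No restriction is placed on $\mu$. Since $\ell_\lambda$ is odd, increasing and 1-Lipschitz, (2.2) gives
$$
\tilde\mu(y_i;z_i,\phi)\le Ce^{|\log y_i|}\qquad(\phi\in\Omega). \tag{2.3}
$$

The EBP need not dominate $y$, even if $\lambda=0$ is known and $\beta$ and $A$ are estimated without restriction. Take an intercept only, $D_i=D$ and any $m\ge2$. Let $\mu_1\to0$ with the other means fixed. The MSE of $y_1$ tends to zero, and $\hat\mu_i\to e^{D/2}y_i$ for $i\ge2$. This limit has a larger bias and a larger variance than $y_i$. By Fatou's lemma, the EBP eventually has the larger risk.

### 2.2. An improvement that does not depend on the transformation parameter

We first need an estimator that improves on $y$ for all $\lambda$ at once, by an amount that decays no faster than a power of the area means. For $\nu>0$, let
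$$
f_\nu(u)=\begin{cases}\bar\lambda u,&u\le\nu,\\ \bar\lambda(2\sqrt{u\nu}-\nu),&u>\nu.\end{cases}
$$
Put $b=3\bar\lambda+1$. Given an integer $k\ge2$ and positive constants $\alpha,\nu_0,\kappa$, define for $i\le k$
$$
\nu_i=\nu_0+2b\min_{j\le k,\,j\ne i}|\log y_j|,\qquad
d_i=\exp\Big\{f_{\nu_i}(\log y_i)-\alpha\sum_{j\le k}|\log y_j|\Big\}.
$$
Let $\delta^0_i=y_i-\kappa d_i$ for $i\le k$, and $\delta^0_i=y_i$ for $i>k$.

**Lemma 2.1.** *There are $\alpha,k,\nu_0,\kappa$ and $c_0,C_0>0$, depending only on $\underline D,\overline D,\bar\lambda$, such that the $d_i$ are bounded, the $\delta_i^0$ are positive, and*
$$
R_\lambda(\mu,\delta^0)\le R_\lambda(\mu,y)-c_0\exp\Big(-C_0\max_i|\log\mu_i|\Big)
$$
*for all $m\ge k$, $\mu\in(0,\infty)^m$ and $\lambda\in[0,\bar\lambda]$.*

The square root in $f_\nu$ is what makes one correction work for every $\lambda$. Whenever its slope is too small to give a first-order gain in area $i$, the first-order loss there is exponentially small in $\nu_i$. That loss is covered by the area with the smallest $|\log\mu_j|$. The product factor in $d_i$ resembles the geometric mean corrections of DasGupta (1986) for gamma scale parameters.

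### 2.3. The modified predictor and its risk

For vectors $w_1,\dots,w_m$ and numbers $a_1,\dots,a_m$, define the Kolmogorov–Smirnov type statistic
$$
T(w,a)=\sup_{w',t}\Big|\frac1m\sum_{i=1}^m I(w_i\le w')\{I(a_i\le t)-\Phi(t)\}\Big|,
$$
where vectors are compared coordinatewise. Let
$$
e_i=\frac{h_{\hat\lambda}(y_i)-x_i^t\hat\beta}{(\hat A+D_i)^{1/2}},\qquad
K=1+\mathrm E\exp\big[\{\bar x\bar\beta+(\bar A+\overline D)^{1/2}|Z|\}^{3/2}\big].
$$
For a tolerance $\tau>0$, the data pass the model check on the event
$$
\mathcal G=\Big\{T(z,e)\le\tau,\quad \frac1m\sum_i\exp(|\log y_i|^{3/2})\le K\Big\}.
$$
The modified predictor is
$$
\hat\mu^{M}=\hat\mu\ \text{ on }\mathcal G,\qquad \hat\mu^{M}=\delta^0\ \text{ otherwise}. \tag{2.4}
$$

For the analysis, fix $\mu$ and put $w_i=(z_i,\mu_i)$ and $Z_i=\varepsilon_i/\sqrt{D_i}$. The sampling errors are typical on the event
$$
\mathcal N=\Big\{T\big(w,(Z_i)\big)\le m^{-1/4},\quad \frac1m\sum_i\exp(|\varepsilon_i|^{3/2})\le K\Big\}.
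$$
The next lemma says that, for typical errors, passing the check guarantees a smaller loss for the EBP. It does not assume the linking model.

**Lemma 2.2.** *Under Assumption 2.1, there is $\tau>0$ such that, for all $m\ge1/\tau$, $\mu\in(0,\infty)^m$ and $\lambda\in[0,\bar\lambda]$,*
$$
\|\hat\mu-\mu\|^2\le\|y-\mu\|^2-\tau m\qquad\text{on }\mathcal G\cap\mathcal N .
$$

We use this $\tau$ in (2.4).

**Theorem 2.1.** *Under Assumption 2.1, the following hold.*

*(a) There are $m_0$ and $c>0$ such that, for all $m\ge m_0$, $\mu\in(0,\infty)^m$ and $\lambda\in[0,\bar\lambda]$,*
$$
R_\lambda(\mu,\hat\mu^{M})\le R_\lambda(\mu,y)-c\Big\{m\,\mathrm P(\mathcal G)+\exp\Big(-C_0\max_i|\log\mu_i|\Big)\Big\}<R_\lambda(\mu,y).
$$

*(b) If (1.2) also holds, then for every $r>0$, uniformly in $\phi\in\Omega$,*
$$
\mathrm P(\hat\mu^{M}\ne\hat\mu)=O(m^{-r}),\qquad
\max_i\big|\mathrm E[(\hat\mu_i^{M}-\mu_i)^2]-\mathrm E[(\hat\mu_i-\mu_i)^2]\big|=O(m^{-r}).
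$$

Part (a) is an exact inequality, and $m_0$ does not depend on $\mu$ or $\lambda$. By part (b), any second-order unbiased MSE estimator for the EBP is also second-order unbiased for $\hat\mu^M$.

Switching estimators only when the data certify a smaller loss was proposed by Trippe et al. (2024), who control the probability of a harmful switch. Domination requires in addition that the expected harm be repaid at every parameter value, and Lemma 2.1 supplies this.

## 3. Number of Areas under a Known Transformation

We now let $h$ be known and ask how few areas allow any improvement. Call $h$ *regular* if $F=h^{-1}$ is defined on $\mathbb R$, $F'>0$, and $\log F'$ is Lipschitz. The identity, logarithmic, dual power, inverse hyperbolic sine and logit transformations are regular.

The main tool concerns a single area with $D=1$. Let $\log F'$ be $L$-Lipschitz with $L\ge1$. Put $M=2L$ and $\chi(t)=\mathrm E[e^{-M|t+Z|}]$, which lies between two constant multiples of $e^{-M|t|}$. For a nonzero, finitely supported measure $G$, define
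$$
p_G(t)=\int\varphi(t-\theta)\,G(d\theta),\qquad
q_G(t)=\int\{F(\theta)-F(t)\}\varphi(t-\theta)\,G(d\theta).
$$
The Bayes estimator for $G$ is $F+q_G/p_G$. It improves on the integrated risk of the direct estimator by
$$
\Gamma(G)=\int \frac{q_G(t)^2}{p_G(t)}\,dt .
$$
Finally, put
$$
n_z=\int\chi(\theta-z)\,G(d\theta),\qquad \pi_z=F'(z)^{-1/2},\qquad W_z=n_z/\pi_z .
$$

**Lemma 3.1.** *There is $C$, depending only on $L$, such that for every such $G$ and every finite interval $I$ of integers,*
$$
\max_{j\in I}W_j\le C\min_{j\in I}W_j+CV^3\,\Gamma(G),\qquad\text{where } V=\sum_{j\in I}\pi_j .
$$

Thus the direct estimator can be nearly Bayes only for priors that are roughly proportional to $(F')^{-1/2}$. Applying this in each coordinate gives part (a) below.

**Theorem 3.1.** *Consider (1.1) with a known regular $h$ and arbitrary $D_i>0$.*

*(a) If $m\ge5$, there is an estimator $\delta$ with $R(\mu,\delta)<R(\mu,y)$ for all $\mu$.*

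*(b) If $h(y)=\log\{y/(1-y)\}$ and $m\le4$, then $y$ is admissible. Hence five cannot be reduced in (a).*

*(c) If $h^{-1}$ has no meromorphic extension to $\mathbb C$, the conclusion of (a) holds for every $m\ge1$. This applies to $h_\lambda$ with $\lambda>0$.*

The number five comes from the cube in Lemma 3.1. Averaging over the other $m-1$ areas divides $V^3$ by $V^{m-1}$, and the ratio tends to zero exactly when $m\ge5$.

The smallest number of areas allowing an improvement is therefore one for the logarithm, where $e^{-3D_i/2}y_i$ is better than $y_i$, three for the identity (Stein, 1956), and five for the logit. For comparison, binomial sample proportions are admissible in every dimension (Johnson, 1971). Part (c) uses the familiar analyticity of generalized Bayes rules (Brown, 1971). The estimator it provides depends on $\lambda$, so it cannot replace Lemma 2.1.

## 4. Concluding Remarks

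In the dual power model, estimating the transformation and predicting on the original scale do not force a choice between efficiency under the linking model and domination of the direct estimator. For a known regular transformation, five areas always allow an improvement, and the logit needs all five.

Theorem 2.1 is not yet a calibrated procedure. The tolerance $\tau$ and the threshold $m_0$ come from a compactness argument, the constants in Lemma 2.1 are crude, and we have made no numerical study. When the check fails, the predictor is close to the direct estimator. The guarantee concerns the total MSE rather than each area, and it relies on (1.1) with known $D_i$. The estimator in Theorem 3.1(a) is not explicit. We do not know whether that result holds for all increasing transformations; regularity excludes the probit, for example.

## Appendix

The positive constants $c$ and $C$ may change from line to line. In A1–A3 they depend only on the bounds in Assumption 2.1.

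### A1. Proof of Lemma 2.1

We begin with one area and drop its index. Put $L=3\bar\lambda+2$ and
$$
c_1=\inf_D\mathrm E[\varepsilon^2e^{-L|\varepsilon|}],\qquad C_1=\sup_D\mathrm E[\varepsilon^2e^{2L|\varepsilon|}],\qquad \alpha=\frac{c_1}{16C_1}\le\frac1{16},
$$
where $D$ ranges over $[\underline D,\overline D]$. Fix $\nu>0$, write $F=F_\lambda$ and $u=\ell_\lambda(t)$, and define
$$
a(t)=e^{f_\nu(u)-\alpha|u|},\qquad \omega(t)=a(t)e^u\operatorname{sech}^2(\lambda u),\qquad s(t)=f_\nu'(u)-\alpha\operatorname{sgn}u\ge-\alpha .
$$
Both $\log\omega$ and $\log F'$ are $L$-Lipschitz in $t$, and almost everywhere
$$
F'a'=\omega s,\qquad (F'a)'=\omega\{s+1-\lambda\tanh(\lambda u)\}.
$$

We claim that
$$
(F'a)'\ge\omega/8-4\bar\lambda e^{-\nu/2-\alpha|u|}. \tag{A.1}
$$
If $f_\nu'(u)\ge\lambda-3/4$, the expression in braces is at least $1/8$, and (A.1) follows. Otherwise $u>\nu$ and
$$
f_\nu(u)\le2uf_\nu'(u)<(2\lambda-3/2)u .
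$$
Since $\operatorname{sech}^2(\lambda u)\le4e^{-2\lambda u}$, this gives $\omega\le4e^{-\nu/2-\alpha|u|}$. The expression in braces is always at least $1/8-\bar\lambda$, so (A.1) holds again.

With $X=\theta+\varepsilon$, the product rule and Taylor's formula give
$$
(y-\mu)a(X)=F'(\theta)a(\theta)\varepsilon+\int_\theta^X(X-t)(F'a)'(t)\,dt+\int_\theta^X\frac{F(t)-F(\theta)}{F'(t)}\,\omega(t)s(t)\,dt .
$$
The first term has mean zero. By (A.1) and the Lipschitz bounds, the two integrals are at least
$$
\frac{\varepsilon^2}{2}\Big\{\frac{\omega(\theta)}8e^{-L|\varepsilon|}-4\bar\lambda e^{-\nu/2-\alpha|\log\mu|+L|\varepsilon|}\Big\}
\quad\text{and}\quad
-\frac{\alpha\varepsilon^2}{2}\,\omega(\theta)e^{2L|\varepsilon|},
$$
respectively. Also $f_\nu(u)\ge-\bar\lambda|u|$, so $\omega(\theta)\ge e^{-(b+\alpha)|\log\mu|}$. Therefore
$$
\mathrm E[(y-\mu)a(X)]\ge e^{-\alpha|\log\mu|}\Big\{\frac{c_1}{32}e^{-b|\log\mu|}-2\bar\lambda C_1e^{-\nu/2}\Big\}. \tag{A.2}
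$$

Now choose $k$ with $\alpha(k-1)\ge b+8b\bar\lambda^2/\alpha$. All indices below run over $1,\dots,k$. Put
$$
\rho_i=\min_{j\ne i}|\log y_j|,\qquad Q=\exp\Big(-b\min_j|\log\mu_j|-\alpha\sum_j|\log\mu_j|\Big).
$$
Since $\nu_i$ does not involve $y_i$, we may apply (A.2) to area $i$ conditionally on the other areas. Of the positive terms, keep only that of an area minimizing $|\log\mu_i|$. Using $e^{-\nu_i/2}=e^{-\nu_0/2-b\rho_i}$ and (2.1), we obtain
$$
\sum_i\mathrm E[(y_i-\mu_i)d_i]\ge(c_2-C_2e^{-\nu_0/2})Q,
$$
where $c_2,C_2>0$ do not depend on $\nu_0$. Fix $\nu_0$ so that the right side is at least $c_2Q/2$.

Next,
$$
2f_\nu(u)\le4\bar\lambda\sqrt{|u|\nu}\le\alpha|u|+4\bar\lambda^2\nu/\alpha .
$$
Together with $\sum_{j\ne i}|\log y_j|\ge(k-1)\rho_i$ and the choice of $k$, this gives
$$
d_i^2\le C\exp\Big(-b\rho_i-\alpha\sum_j|\log y_j|\Big).
$$
Hence $d_i$ is bounded and, by (2.1), $\sum_i\mathrm E[d_i^2]\le CQ$. It follows that
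$$
R_\lambda(\mu,y)-R_\lambda(\mu,\delta^0)=2\kappa\sum_i\mathrm E[(y_i-\mu_i)d_i]-\kappa^2\sum_i\mathrm E[d_i^2]\ge(\kappa c_2-C\kappa^2)Q .
$$
For small $\kappa$ this is the required bound, with $C_0=b+k\alpha$. Finally, $d_i\le\min(y_i^{\bar\lambda},C)\le Cy_i$, so $\delta_i^0>0$ for small $\kappa$. ∎

### A2. Proof of Lemma 2.2

The assertion is deterministic. If it fails, there is a sequence of designs, means, values of $\lambda$ and realized errors with the following properties: $m\to\infty$, $T(z,e)\to0$, the remaining inequalities in $\mathcal G$ and $\mathcal N$ hold, and
$$
\liminf\frac1m\big(\|\hat\mu-\mu\|^2-\|y-\mu\|^2\big)\ge0. \tag{A.3}
$$
By (2.1) and the two bounds involving $K$, the empirical distributions of $(z_i,\log\mu_i,\varepsilon_i)$ are tight. Pass to a subsequence along which they converge weakly to the law of a random vector $(z,\log\mu,\varepsilon)$, with $z=(x,D)$. We may also assume that $\lambda\to\lambda_0$ and $\hat\phi\to\phi_1=(\beta_1,A_1,\lambda_1)$.

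Put $X=h_{\lambda_0}(\mu)+\varepsilon$ and $y=F_{\lambda_0}(X)$. All maps involved are jointly continuous in their arguments and parameters. Since both $T$ statistics tend to zero,
$$
\varepsilon\mid(z,\mu)\sim N(0,D),\qquad H(X)\mid z\sim N(x^t\beta_1,A_1+D), \tag{A.4}
$$
where $H=h_{\lambda_1}\circ F_{\lambda_0}$.

We show that $\lambda_1=\lambda_0$. Condition on $z$. By the first part of (A.4), the law of $X$ is a normal convolution. Hence $\mathrm P(X>t)\ge e^{-t^2/D}$ for large $t$, and the density $p$ of $X$ extends to an entire function.

If $\lambda_1>\lambda_0$, then $H(t)/t\to\infty$, and the second part of (A.4) contradicts this tail bound.

If $\lambda_1<\lambda_0$, the second part of (A.4) gives, for a constant $C_z>0$,
$$
p(t)=C_z\exp\Big\{-\frac{(H(t)-x^t\beta_1)^2}{2(A_1+D)}\Big\}\frac{\cosh\{\lambda_1\ell_{\lambda_0}(t)\}}{(1+\lambda_0^2t^2)^{1/2}} .
$$
By analytic continuation this holds on the disc $|t|<1/\lambda_0$. Let $t\to\mathrm i/\lambda_0$ along the imaginary axis. Then $\ell_{\lambda_0}(t)\to\mathrm i\pi/(2\lambda_0)$, $H(t)$ stays bounded, and the hyperbolic cosine tends to $\cos\{\pi\lambda_1/(2\lambda_0)\}>0$. Thus $|p(t)|\to\infty$, which is impossible for an entire function.

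So $\lambda_1=\lambda_0$. Dividing characteristic functions in (A.4) gives $h_{\lambda_1}(\mu)\mid z\sim N(x^t\beta_1,A_1)$. The limit therefore follows (1.1) and (1.2) with parameter $\phi_1$, and $\tilde\mu(y;z,\phi_1)=\mathrm E[\mu\mid y,z]$.

By (2.1) and (2.3), the losses in area $i$ are at most $C\exp(2|\log y_i|+2|\varepsilon_i|)$. The bounds involving $K$ make them uniformly integrable under the empirical distributions. Hence the expression in (A.3) converges to
$$
\mathrm E[(\tilde\mu-\mu)^2]-\mathrm E[(y-\mu)^2]=-\mathrm E[(y-\tilde\mu)^2].
$$

If this limit were zero, then by continuity, for some $z$ and all real $t$,
$$
F_{\lambda_1}(t)=\mathrm E\big[F_{\lambda_1}\big(\gamma t+(1-\gamma)x^t\beta_1+\sqrt{\gamma D}\,Z\big)\big],\qquad \gamma=\frac{A_1}{A_1+D}<1 .
$$
Iterate this identity $n$ times. The right side then depends on $t$ only through $\gamma^nt$, and the mean and variance of its normal argument converge. Letting $n\to\infty$ shows that $F_{\lambda_1}$ is constant, which is false. The limit is therefore negative, contradicting (A.3). ∎

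### A3. Proof of Theorem 2.1

Call an event *negligible* if its probability is $O(m^{-r})$ for every $r$, uniformly in the parameters and the design. We use two facts.

(i) Suppose that independent variables have uniformly bounded moments of each order. By the Marcinkiewicz–Zygmund and Markov inequalities, a fixed deviation of their average from its mean is negligible.

(ii) For fixed $w_i\in\mathbb R^d$ and independent standard normal $Z_i$,
$$
\mathrm P\big\{T\big(w,(Z_i)\big)>m^{-1/4}\big\}\le2(m+1)^de^{-2\sqrt m}.
$$
Indeed, there are at most $(m+1)^d$ sets $\{i:w_i\le w'\}$. To each we apply the Dvoretzky–Kiefer–Wolfowitz inequality: an empirical distribution function of $n$ observations has uniform error above $s$ with probability at most $2e^{-2ns^2}$ (Massart, 1990).

*Proof of (a).* By (i) and (ii), $\mathcal N^c$ is negligible. Put
$$
t_m=\{\log(Km)\}^{2/3},\qquad \varepsilon^*=\max_i|\varepsilon_i|,\qquad u^*=\max_i|\log\mu_i|,
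$$
$$
\Delta=\|\hat\mu-\mu\|^2-\|\delta^0-\mu\|^2+\tau m/2 .
$$
On $\mathcal G$ we have $\max_i|\log y_i|\le t_m$, and so $u^*\le t_m+\varepsilon^*$.

On $\mathcal G\cap\mathcal N$ we also have $\varepsilon^*\le t_m$. Since $\delta^0$ changes only $k$ coordinates of $y$,
$$
\|\delta^0-\mu\|^2\ge\|y-\mu\|^2-ke^{4t_m}.
$$
As $e^{t_m}=m^{o(1)}$, Lemma 2.2 gives $\Delta\le0$ on $\mathcal G\cap\mathcal N$ for large $m$.

On all of $\mathcal G$, (2.3) gives
$$
\Delta\le Cm\,e^{2(t_m+\varepsilon^*)}\le Cm\,e^{(C_0+2)(t_m+\varepsilon^*)}e^{-C_0u^*}.
$$
Since $\mathrm E[e^{2(C_0+2)\varepsilon^*}]\le Cm$, the Cauchy–Schwarz inequality yields
$$
\mathrm E[\Delta I(\mathcal G)]\le m^{3/2+o(1)}\,\mathrm P(\mathcal N^c)^{1/2}e^{-C_0u^*}\le\frac{c_0}2e^{-C_0u^*}
$$
for $m\ge m_0$, where $m_0$ does not depend on $\mu$ or $\lambda$. Now
$$
R_\lambda(\mu,\hat\mu^M)=R_\lambda(\mu,\delta^0)+\mathrm E[\Delta I(\mathcal G)]-\frac{\tau m}2\mathrm P(\mathcal G),
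$$
and Lemma 2.1 proves (a).

*Proof of (b).* We first show that $\{\|\hat\phi-\phi\|>\rho\}$ is negligible for each $\rho>0$. The log-density of $y_i$ at $\phi'\in\Omega$ and its gradient in $\phi'$ are bounded by $Ce^{C|\log y_i|}$. This envelope has bounded moments of each order, because $|\log y_i|\le|h_\lambda(y_i)|$. Apply (i) to the envelope and to a finite net of $\Omega$. Outside a negligible event, the average log-likelihood is then uniformly within any prescribed distance of its mean.

The Kullback–Leibler divergence between $\phi$ and $\phi'$ in one area is continuous in $(z,\phi,\phi')$. Comparing tails shows that it can vanish only if $\lambda=\lambda'$, and then only if $A=A'$ and $x^t\beta=x^t\beta'$. The empirical laws of the $z_i$ lie in a weakly compact set of laws with nonsingular $\mathrm E[xx^t]$. Hence the average divergence is bounded away from zero when $\|\phi-\phi'\|\ge\rho$. This proves the claim.

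Let $e_i^0$ be the residuals at the true $\phi$, which are independent and standard normal. Fix $\eta>0$. By uniform continuity, if $\|\hat\phi-\phi\|$ is small enough, then $|e_i-e_i^0|\le\eta$ whenever $|e_i^0|\le1/\eta$. In that case
$$
|I(e_i\le t)-I(e_i^0\le t)|\le I(|e_i^0-t|\le\eta)+I(|e_i^0|>1/\eta).
$$
By (ii), outside a negligible event,
$$
T(z,e)\le5m^{-1/4}+\eta+2\Phi(-1/\eta).
$$
This is below $\tau$ for small $\eta$ and large $m$. By (i) and the choice of $K$, failure of the second condition in $\mathcal G$ is also negligible. So $\mathcal G^c$ is negligible.

Finally, $\mu_i$, $\hat\mu_i$ and $\delta_i^0$ have bounded fourth moments. The two MSEs therefore differ by at most $C\,\mathrm P(\mathcal G^c)^{1/2}$. ∎

### A4. Proof of Lemma 3.1

Here constants depend only on $L$, and $\Gamma=\Gamma(G)$.

*Step 1.* We show that there is $B$ such that, for every real $z$,
$$
n_z\le C\,G([z-B,z+B])+C\pi_z^4\,\Gamma. \tag{A.5}
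$$
Let $a(t)=\operatorname{sgn}(t-z)e^{-M|t-z|}/F'(t)$. Then $\int aq_G\,dt=\int S\,dG$, where
$$
S(\theta)=\mathrm E\big[\{F(\theta)-F(\theta+Z)\}a(\theta+Z)\big].
$$
The ratio $\{F(\theta+Z)-F(\theta)\}/\{ZF'(\theta+Z)\}$ lies between $e^{-L|Z|}$ and $e^{L|Z|}$. For $\theta=z+d$ with $d\ge0$, it follows that
$$
e^{Md}S(\theta)\ge\mathrm E\big[|Z|e^{L|Z|}I(-d<Z<0)\big]-\mathrm E\big[Ze^{-LZ}I(Z>0)\big]-\mathrm E\big[|Z|e^{3L|Z|}I(Z\le-d)\big].
$$
The right side is bounded and has a positive limit as $d\to\infty$. The case $\theta<z$ is symmetric. So for some $B$,
$$
S(\theta)\ge c\chi(\theta-z)-CI(|\theta-z|\le B).
$$
Also $a(t)^2\le\pi_z^4e^{-M|t-z|}$, so $\int a^2p_G\,dt\le\pi_z^4n_z$. The Cauchy–Schwarz inequality gives
$$
cn_z-C\,G([z-B,z+B])\le(\pi_z^4n_z\Gamma)^{1/2},
$$
and (A.5) follows.

*Step 2.* For an integer $j$, define
$$
J(j)=\iint_{s\le j<t}\{F(t)-F(s)\}\varphi(t-s)\,G(ds)\,G(dt).
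$$
The integrand is antisymmetric in $(s,t)$, so $J(j)=\int_{s\le j}q_G(s)\,G(ds)$. Hence
$$
J(j+1)-J(j)=\int_{(j,j+1]}q_G\,dG. \tag{A.6}
$$
For $s\le j<t$, the integrand is positive and at most $CF'(j)e^{-M|s-j|}e^{-M|t-j|}$. Thus $J(j)\le CW_j^2$.

For a lower bound, apply (A.5) at $z=j\pm(B+1)$, where $n_z$ and $\pi_z$ are comparable to $n_j$ and $\pi_j$. Either $n_j\le C\pi_j^4\Gamma$, or both $[j-2B-1,j-1]$ and $[j+1,j+2B+1]$ have mass at least $cn_j$. Therefore
$$
W_j\le C\pi_j^3\,\Gamma\qquad\text{or}\qquad J(j)\ge cW_j^2. \tag{A.7}
$$

*Step 3.* On $[j,j+1]$ we have $p_G\le Cn_j$ and $|q_G'|\le CF'(j)n_j$. Compare $q_G$ at a point with its average over a subinterval of length $\rho\le1$ containing that point. This gives
$$
\sup_{[j,j+1]}|q_G|\le C\rho F'(j)n_j+C(n_j\Gamma/\rho)^{1/2}.
$$
Let $W=\max_IW_j$. For $j\in I$, take $\rho=\eta\pi_j/V$ with $0<\eta\le1$. Since $G((j,j+1])\le Cn_j$ and $n_j\le W\pi_j$, (A.6) gives
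$$
|J(j+1)-J(j)|\le C\frac{\pi_j}{V}\Big\{\eta W^2+\eta^{-1/2}W^{3/2}(V^3\Gamma)^{1/2}\Big\}.
$$
Sum this between a maximizer and a minimizer of $W_j$ in $I$, and apply (A.7) at the maximizer. Then either $W\le CV^3\Gamma$, or
$$
cW^2\le C\min_IW_j^2+C\eta W^2+C\eta^{-1/2}W^{3/2}(V^3\Gamma)^{1/2}.
$$
Fix $\eta$ with $C\eta\le c/2$. One of the two remaining terms on the right is at least $cW^2/4$, which proves the lemma. ∎

### A5. Proof of Theorem 3.1(a) and (c)

Rescale $\theta_i$ so that all sampling variances equal one. The inverse transformation in area $i$ becomes $F_i(t)=F(\sqrt{D_i}\,t)$, and we take a common $L$ for these functions. We index risks by $\theta$.

For a finitely supported $G$ on $\mathbb R^d$, let $p_G$ be the marginal density. Define $q_{G,i}$ as in Section 3, with the factor $F_i(\theta_i)-F_i(t_i)$. The improvement in integrated risk achieved by the Bayes estimator is $\Gamma(G)=\sum_i\int q_{G,i}^2/p_G$.

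*Step 1.* We use a standard duality argument going back to Stein (1955). Suppose that, for some $c>0$ and all finitely supported $G$ on $\mathbb R^d$,
$$
\Gamma(G)\ge2\int\psi\,dG,\qquad \psi(\theta)=c\prod_{i=1}^d\chi(\theta_i). \tag{A.8}
$$
The loss is convex. The separating hyperplane theorem therefore gives, for any finite set of values of $\theta$, an estimator satisfying
$$
R(\theta,\delta)\le R(\theta,y)-\psi(\theta)
$$
on that set.

For each $\theta$, the estimators in $L^2(\mathrm P_0)$ satisfying this inequality form a convex set, which is closed by Fatou's lemma. These sets are thus weakly closed, and the one for $\theta=0$ is weakly compact. By the finite intersection property, one estimator satisfies the inequality for all $\theta$. Any further areas can be left unchanged. So for (a) it suffices to prove (A.8) with $d=1$ or $d=5$.

*Step 2.* Suppose that $\int(F')^{-1/2}<\infty$, and take $d=1$. Then $V$ is bounded in Lemma 3.1, while $W_j\to0$ as $|j|\to\infty$. Letting $I$ increase to $\mathbb Z$ gives $W_0\le C\Gamma(G)$, which is (A.8).

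*Step 3.* Suppose that the integral is infinite, and take $d=5$. For $j\in\mathbb Z^5$, put
$$
\pi(j)=\prod_iF_i'(j_i)^{-1/2},\qquad W(j)=\frac1{\pi(j)}\int\prod_i\chi(\theta_i-j_i)\,G(d\theta).
$$
Fix $i$ and $j'=(j_l)_{l\ne i}$, and let $\pi(j')$ be the corresponding product over $l\ne i$. Let $G_{j'}$ be the $\theta_i$-marginal of $\prod_{l\ne i}\chi(\theta_l-j_l)\,G(d\theta)$.

By the definition of $\chi$, the functions $p_{G_{j'}}$ and $q_{G_{j'}}$ are the integrals of $p_G$ and $q_{G,i}$ over the other four coordinates, with weight $\exp(-M\sum_{l\ne i}|t_l-j_l|)$. These weights have a bounded sum over $j'$. The Cauchy–Schwarz inequality therefore gives
$$
\sum_{j'}\Gamma(G_{j'})\le C\,\Gamma(G). \tag{A.9}
$$

Let $N\ge2$. For $n\ge0$, let $I_{i,n}$ be the smallest symmetric interval of integers on which the sum $V_{i,n}$ of $(F_i')^{-1/2}$ is at least $N^n$. Neighbouring summands are comparable, so
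$$
N^n\le V_{i,n}\le CN^n,
$$
with $C$ independent of $N$. Let $\overline W_n$ be the $\pi$-weighted average of $W$ over $\prod_iI_{i,n}$.

We enlarge this box one side at a time. Consider a line in direction $i$, indexed by $j'$. By Lemma 3.1, the average of $W$ over $I_{i,n}$ is at most $C$ times its average over $I_{i,n+1}$, plus
$$
CV_{i,n+1}^3\,\Gamma(G_{j'})/\pi(j').
$$
The other four sides have total weight at least $N^{4n}$. By (A.9), the average of the additional term over $j'$ is at most $CN^{3(n+1)-4n}\Gamma(G)$. After five enlargements,
$$
\overline W_n\le C_3\overline W_{n+1}+C_3N^{3-n}\Gamma(G),
$$
where $C_3\ge1$ does not depend on $N$, $n$ or $G$.

Choose $N=2C_3$. Since $\sum_j\pi(j)W(j)<\infty$, we have $\overline W_n=O(N^{-5n})$, and so $C_3^n\overline W_n\to0$. Iteration gives $\overline W_0\le2C_3N^3\Gamma(G)$. As $W(0)\le C\overline W_0$, this is (A.8), and (a) is proved.

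*Step 4.* For (c), suppose that (A.8) fails for $d=1$. Then there are measures $G_l$ with $n_0=1$ and $\Gamma(G_l)\to0$. A subsequence converges vaguely to a measure $G$ with $\int\chi\,dG\le1$, and $G\ne0$ by (A.5).

The kernels defining $p_G$ and $q_G$ decay faster than $\chi$, so $p_{G_l}\to p_G$ and $q_{G_l}\to q_G$ pointwise. Fatou's lemma gives $q_G=0$, that is,
$$
F_1(t)=\frac{\int F_1(\theta)\varphi(t-\theta)\,G(d\theta)}{\int\varphi(t-\theta)\,G(d\theta)} .
$$
This is a ratio of entire functions. Hence (A.8) holds for $d=1$ whenever $F$ has no meromorphic extension. For $\lambda>0$, $F_\lambda$ stays bounded as $t\to\mathrm i/\lambda$ along the imaginary axis while $F_\lambda'$ does not, so it has no such extension. ∎

### A6. Proof of Theorem 3.1(b)

We use the method of Blyth (1951) with the symmetrization of Eaton (1992). Here $F(t)=e^{t/2}/\{2\cosh(t/2)\}$ and $X_i=h(y_i)\sim N(\theta_i,D_i)$. Consider the improper prior
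$$
\Pi(d\theta)=\prod_i\cosh(\theta_i/2)\,d\theta .
$$
Under its posterior, the $\theta_i$ are independent, each is a mixture of $N(X_i\pm D_i/2,D_i)$, and $\mathrm E[F(\theta_i)\mid X]=F(X_i)=y_i$.

Let
$$
s(\theta)=\log\sum_ie^{|\theta_i|},\qquad \psi_n=(1-s/n)_+,\qquad G_n=\psi_n^2\,\Pi\qquad(n\ge2).
$$
The Bayes estimator for the finite measure $G_n$ improves on the integrated risk of $y$ by
$$
\Gamma(G_n)=\sum_i\int\frac{\operatorname{Cov}\{F(\theta_i),\psi_n^2\mid X=t\}^2}{\mathrm E[\psi_n^2\mid X=t]}\,p_\Pi(t)\,dt,
$$
where $p_\Pi$ is the marginal density and the moments are posterior moments under $\Pi$.

Obtain $\theta'$ from $\theta$ by redrawing coordinate $i$ from its posterior. The covariance equals
$$
\tfrac12\,\mathrm E\big[\{F(\theta_i)-F(\theta_i')\}\{\psi_n(\theta)^2-\psi_n(\theta')^2\}\mid X\big].
$$
Factor the difference of squares and apply the Cauchy–Schwarz inequality. This gives
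$$
\Gamma(G_n)\le\sum_i\int\mathrm E\big[\{F(\theta_i)-F(\theta_i')\}^2\{\psi_n(\theta)-\psi_n(\theta')\}^2\mid\theta\big]\,\Pi(d\theta). \tag{A.10}
$$

Given $\theta$, we can realize $\theta'$ so that
$$
|\theta_i'-\theta_i|\le\xi:=D_i/2+\sqrt{D_i}\,(|Z_1|+|Z_2|),
$$
with independent standard normal $Z_1,Z_2$. Since $F'(t)\le e^{-|t|}$ and $|\partial s/\partial\theta_i|\le e^{|\theta_i|-s}\le1$,
$$
|F(\theta_i)-F(\theta_i')|\le\xi e^{\xi-|\theta_i|},
$$
$$
|\psi_n(\theta)-\psi_n(\theta')|\le n^{-1}\xi e^{2\xi+|\theta_i|-s(\theta)}I\{s(\theta)\le n+\xi\}.
$$

For $m\le4$ and $t\ge0$, we have $\Pi(s\le t)\le(2e^{t/2})^m\le16e^{2t}$. Hence $\int_{s\le t}e^{-2s}\,d\Pi\le C(1+t)$. Each term of (A.10) is therefore at most
$$
Cn^{-2}\,\mathrm E[\xi^4e^{6\xi}(1+n+\xi)]=O(n^{-1}).
$$

If some $\delta$ dominated $y$, strict convexity would give $(\delta+y)/2$ a strictly smaller risk than $y$ at every $\theta$. Its improvement, integrated against $G_n$, would increase to a positive or infinite limit, because $\psi_n\uparrow1$. But this integral is at most $\Gamma(G_n)$, which tends to zero. Hence $y$ is admissible. ∎

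## References

Berger, J. (1980). Improving on inadmissible estimators in continuous exponential families with applications to simultaneous estimation of gamma scale parameters. *Ann. Statist.* 8, 545–571.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. (1980). Examples of Berger's phenomenon in the estimation of independent normal means. *Ann. Statist.* 8, 572–585.

DasGupta, A. (1986). Simultaneous estimation in the multiparameter gamma distribution under weighted quadratic losses. *Ann. Statist.* 14, 206–219.

Eaton, M. L. (1992). A statistical diptych: admissible inferences–recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1147–1179.

Efron, B. and Morris, C. (1973). Stein's estimation rule and its competitors: an empirical Bayes approach. *J. Amer. Statist. Assoc.* 68, 117–130.

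Fay, R. E. and Herriot, R. A. (1979). Estimates of income for small places: an application of James–Stein procedures to census data. *J. Amer. Statist. Assoc.* 74, 269–277.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Ann. Math. Statist.* 42, 1579–1587.

Johnstone, I. and Lalley, S. (1984). On independent statistical decision problems and products of diffusions. *Z. Wahrsch. Verw. Gebiete* 68, 29–47.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Molina, I. and Martín, N. (2018). Empirical best prediction under a nested error model with log transformation. *Ann. Statist.* 46, 1961–1993.

Mosaferi, S., Ghosh, M. and Sugasawa, S. (2023). An unbiased predictor for skewed response variable with measurement error in covariate. arXiv:2308.11081.

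Rojas-Perilla, N., Pannier, S., Schmid, T. and Tzavidis, N. (2020). Data-driven transformations in small area estimation. *J. R. Stat. Soc. A* 183, 121–148.

Roshka, O. (2026). Beyond Brown's radial tests: admissibility, parabolicity, and a doubling-Poincaré prior that neither test decides. arXiv:2610.34309.

Slud, E. V. and Maiti, T. (2006). Mean-squared error estimation in transformed Fay–Herriot models. *J. R. Stat. Soc. B* 68, 239–257.

Stein, C. (1955). A necessary and sufficient condition for admissibility. *Ann. Math. Statist.* 26, 518–522.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp.* 1, 197–206.

Sugasawa, S. and Kubokawa, T. (2015). Parametric transformed Fay–Herriot model for small area estimation. *J. Multivariate Anal.* 139, 295–311.

Sugasawa, S. and Kubokawa, T. (2017). Transforming response values in small area prediction. *Comput. Statist. Data Anal.* 114, 47–60. arXiv:1509.03951.

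Trippe, B. L., Deshpande, S. K. and Broderick, T. (2024). Confidently comparing estimates with the c-value. *J. Amer. Statist. Assoc.* 119, 983–994.

Yang, Z. (2006). A modified family of power transformations. *Econom. Lett.* 92, 14–19.
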